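# The number of backfitting steps needed after a product-kernel pilot in fixed effects varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodriguez-Poo and Soberón (2015) estimate a varying coefficient in a fixed effects panel by a slowly converging pilot, which localizes in all $T$ periods, followed by one backfitting step. We determine how much backfitting can add to this pilot, for a scalar regressor, a twice differentiable coefficient, a bounded nondegenerate design and fixed $T$. One step does not remove the inflated variance, contrary to their Theorem 3.3. Suppose that $T\ge3$, that the pilot bandwidth is an admissible power of $N$, and that the steps use a piecewise linear smoother. Then the number of steps necessary and sufficient for an affine combination of the iterates to attain the optimal rate uniformly is $(c+o(1))\log N/\log\log N$, with an explicit constant $c$. We also give a lower bound for every randomized adaptive procedure that sees the data behind the pilot and makes $k$ rounds of $p$ noise-free steps. For at most three smoothing variables, a Hölder design and a balanced pilot bandwidth, this bound is attained up to a logarithmic factor per round.

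*AMS subject classifications:* 62G08, 62G20, 62P20

*Keywords:* Varying coefficient models; Fixed effects; Within estimator; Backfitting; Lower bounds

## 1. Introduction

This paper studies the amount of backfitting that is needed to estimate a fixed effects varying coefficient model at the optimal rate. The within transformation removes the fixed effects, but each transformed equation then contains the unknown function at $T$ different arguments. Rodriguez-Poo and Soberón [12] localize in all of them. With $q$ smoothing variables and bandwidth $h$, the resulting pilot has variance of order $1/(Nh^{qT})$. They state that one backfitting step restores the variance of a $q$-dimensional regression, and hence the optimal rate $N^{-2/(4+q)}$ of Stone [15].

One-step constructions have also been proposed with a first-difference pilot [11] and with a series pilot [19]. Fully iterated procedures appear in [7] and [9], and the geometric convergence proved in [9] gives polynomial accuracy after a number of steps of order $\log N$. The pilot of [12] is special because it uses only the units whose smoothing variable hardly moves during the whole panel. To our knowledge, no lower bound on the number of steps needed after it has been available.

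We obtain three results, for a scalar regressor and under the assumptions of Section 3. First, whenever the pilot windows contain enough units, the one-step estimator retains a $qT$-dimensional variance.

Second, we allow $k$ steps with a piecewise linear smoother and any data-dependent affine combination of the iterates. Until the optimal rate is reached, the best worst-case error is
$$N^{-\gamma}\,k^{-(1/2+\alpha/q)k}\,e^{O(k)} .$$
Here $\gamma$ depends on the pilot bandwidth, $\alpha$ is the smoothness of the dependence between periods, and $k\ge\lfloor q/4\rfloor+2$. For $T\ge3$, the number of steps required is therefore of order $\log N/\log\log N$, and we find its leading constant.

Third, for noise-free steps, we prove a lower bound that allows arbitrary inputs, any linear transformation of the periods, randomization, and arbitrary use of the pilot's data. For $q\le3$ and a balanced bandwidth it gives the same leading constant. When $\alpha>0$, it also determines the trade-off between the number of rounds and the number of steps run in parallel.

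Several ideas come from numerical analysis. Superlinear convergence for compact perturbations of the identity is classical [18]. We use reduced rank extrapolation [14] and randomized sketches [6,17]. Lower bounds for matrix–vector products go back to [10], and the device of conditioning on the unexplored block of a random matrix is taken from [13] and [1]. The recent bounds for prescribed spectra in [2,5], which build on [3], lose a constant factor in the number of products. The general bound in [5] also needs a dimension polynomially larger than that number. Either loss would change our leading constant, because the smoothness constraint weakens the dependence between periods as the dimension grows. Our argument avoids both losses and accounts for the information in the pilot sample.

Section 2 describes the model and the estimators. Section 3 states and discusses the results. All proofs are in the Appendix.

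## 2. Statistical model and estimation procedures

Let
$$Y_{it}=X_{it}m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T, \tag{2.1}$$
where $X_{it}$ is scalar, $Z_{it}\in D=[0,1]^q$ and $T\ge2$ is fixed. For any array put $\ddot u_{it}=u_{it}-T^{-1}\sum_su_{is}$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(D)$. On $\mathbb R^q$, $|\cdot|$ is the maximum norm.

Set $U_{it}(z)=X_{it}(1,(Z_{it}-z)^\top/h)^\top$ and $W_i(z)=\prod_th^{-q}K((Z_{it}-z)/h)$. The pilot of [12] is
$$\widehat m_h(z)=e_1^\top\widehat\Sigma(z)^{-1}\frac1N\sum_{it}W_i(z)\ddot U_{it}(z)\ddot Y_{it},\qquad \widehat\Sigma(z)=\frac1N\sum_{it}W_i(z)\ddot U_{it}(z)\ddot U_{it}(z)^\top. \tag{2.2}$$
As a function on $D$, it depends only on the *stayers*
$$S=\{i:\max_{s,t}|Z_{is}-Z_{it}|\le2h\},$$
whose number is of order $N_h=Nh^{q(T-1)}$.

A backfitting step with input $f$ is a varying coefficient regression of
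$$\ddot Y_{it}+\frac1T\sum_sX_{is}f(Z_{is}) \tag{2.3}$$
on $X_{it}$, smoothing in $Z_{it}$ alone. The estimator $\widetilde m$ of [12] takes $f=\widehat m_h$ and uses a local linear fit with kernel $K$ and bandwidth $\widetilde h$.

To see what a step does, let $f_t$ and $f_{ts}$ be the densities of $Z_{it}$ and $(Z_{it},Z_{is})$, and define
$$w(z)=\frac1T\sum_tE[X_{it}^2\mid Z_{it}=z]f_t(z),$$
$$\kappa(z,z')=\frac1{T(T-1)}\sum_{s\ne t}E[X_{it}X_{is}\mid Z_{it}=z,Z_{is}=z']f_{ts}(z,z').$$
Let $\mathcal C$ be the integral operator with the symmetric kernel $\kappa$, and let $\mathcal K=w^{-1}\mathcal C$. In the population, a step sends $f$ to
$$m+\mathcal T(f-m),\qquad \mathcal T=\frac1TI+\frac{T-1}T\mathcal K. \tag{2.4}$$
The first term of $\mathcal T$ returns a fixed fraction of the input error, and a linear combination of input and output removes it. The second term is unknown, and it determines the number of steps.

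To iterate, we use a grid version of the local linear smoother. Divide $D$ into $\lceil N^{1/(4+q)}\rceil^q$ congruent cubes. Let $V$ be the space of functions that are affine on each cube, and let $\Pi$ be the $L^2$ projection on $V$. Put $\widehat m_0=\Pi\widehat m_h$. Given $\widehat m_j$, let $\widehat m_{j+1}$ be the $g\in V$ for which $X_{it}g(Z_{it})$ is the least squares fit to (2.3) with $f=\widehat m_j$. Define
$$\mathcal A_k=\Big\{\sum_{j=0}^kc_j\widehat m_j:\ \sum_{j=0}^kc_j=1\Big\}.$$
Since a step is affine in its input, $\mathcal A_k$ contains the result of $k$ steps with any relaxation or momentum coefficients, however these depend on the data.

Our upper bound uses the extrapolated estimator
$$\check m_k=\sum_{j<k}\check c_j\widehat m_j,\qquad \check c\in\arg\min_{\sum c_j=1}\Big\|\sum_{j<k}c_j(\widehat m_{j+1}-\widehat m_j)\Big\|. \tag{2.5}$$
Estimators are set to zero if a required inverse does not exist.

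## 3. Asymptotic properties

Fix $L\ge2$, $\sigma>0$ and $\alpha\ge0$. Write $X_i=(X_{i1},\dots,X_{iT})^\top$, define $Z_i$ likewise, and let $\mathbb X,\mathbb Z$ collect all covariates.

**Assumption 3.1.** Units are i.i.d. The errors $v_{it}$ are i.i.d. with mean zero and variance $\sigma^2$, and are independent of the covariates. The effects $\mu_i$ are integrable and may depend arbitrarily on the covariates.

**Assumption 3.2.** We have $|X_{it}|\le L$ and $E[X_iX_i^\top\mid Z_i]\succeq L^{-1}I_T$. The density of $Z_i$ lies between $L^{-1}$ and $L$ on $D^T$.

**Assumption 3.3.** We have $\|m\|_{C^2}\le L$. If $\alpha>0$, the Hölder norm of order $\alpha$ of $\kappa$ is at most $L$.

**Assumption 3.4.** The kernel $K$ is a Lipschitz probability density supported in $[-1,1]^q$ and even in each coordinate, with $K(0)>0$ and $\int uu^\top K(u)du=\nu I$.

Let $\mathcal P_\alpha$ be the class of models satisfying Assumptions 3.1–3.3. Assumption 3.4 is in force throughout. The case $\alpha=0$ places no smoothness condition on the design. Assumption 3.2 is stronger than the moment and rank conditions of [12], which restricts our upper bounds but strengthens our worst-case lower bounds. The models constructed for those lower bounds are exchangeable over time. They have independent uniform $Z_{it}$, infinitely differentiable conditional moments and Gaussian errors.

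The constants $c,C>0$ may change from line to line. They depend only on $q,T,L,\sigma,\alpha,K$ and the exponent $\eta$ introduced below.

### 3.1. The one-step estimator

**Theorem 3.1.** *Take any model in $\mathcal P_0$ and an interior point $z$. Let $h,\widetilde h\to0$ with $Nh^{qT}/\log N\to\infty$ and $N\widetilde h^q\to\infty$. With probability tending to one,*
$$\operatorname{Var}(\widetilde m(z)\mid\mathbb X,\mathbb Z)\ge\frac{c}{Nh^{q(T-1)}\max(h,\widetilde h)^q}.$$

For $h\le\widetilde h$, the variance is thus at least $c/(N\widetilde h^{qT})$. This is the order obtained from the pilot alone at bandwidth $\widetilde h$.

Theorem 3.3 of [12] states a variance of order $1/(N\widetilde h^q)$. Its hypotheses and ours hold together: take independent uniform $Z_{it}$, independent random signs $X_{it}$, Gaussian errors, $h=N^{-1/(4qT)}$ and $\widetilde h=h^{1/2}$. The stated variance formula therefore fails for every $T\ge2$.

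### 3.2. The iterated estimator

Let $h=N^{-\eta}$ with $0<\eta<1/(qT)$. This is the range in which the number of units in a pilot window diverges. Put
$$\gamma=\min\Big\{2\eta,\frac{1-q(T-1)\eta}2\Big\},\qquad \gamma_*=\frac2{4+q},\qquad a=\frac12+\frac\alpha q .$$
Then $N^{-\gamma}=\max(h^2,N_h^{-1/2})$ is the accuracy of smooth averages of the pilot. We always have $\gamma\le2/(4+q(T-1))$, so $\gamma<\gamma_*$ when $T\ge3$. Let $k_0=\lfloor q/4\rfloor+2$.

**Theorem 3.2.** *Let $h=N^{-\eta}$ with $0<\eta<1/(qT)$, and let $1\le k\le\log N$.*

*(i) If $k\ge k_0$, then uniformly over $\mathcal P_\alpha$,*
$$\|\check m_k-m\|=O_p\big(N^{-\gamma}(Ck^{-a})^k+N^{-\gamma_*}\big).$$

*(ii) For all large $N$, there is a model in $\mathcal P_\alpha$, depending on $k$ but not otherwise on $N$, under which with probability at least $3/4$,*
$$\inf_{f\in\mathcal A_k}\|f-m\|\ge N^{-\gamma}(ck^{-a})^k-CN^{-\gamma_*},\qquad \|\widehat m_k-m\|\ge N^{-\gamma}c^k-CN^{-\gamma_*}.$$

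Taking logarithms gives the number of steps.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $T\ge3$ and $0<\varepsilon<1$, and put*
$$k_*=\frac{\gamma_*-\gamma}{1/2+\alpha/q}\cdot\frac{\log N}{\log\log N}.$$
*If $k=\lceil(1+\varepsilon)k_*\rceil$, then $\check m_k$ attains the rate $N^{-\gamma_*}$ uniformly over $\mathcal P_\alpha$. If $k\le(1-\varepsilon)k_*$, no estimator with values in $\mathcal A_k$ does. For each fixed $k\ge k_0$, the best uniform rate in $\mathcal A_k$ is exactly $N^{-\gamma}$.*

The lower bound holds even when the coefficients $c_j$ are chosen with knowledge of $m$. By the last inequality of Theorem 3.2, iteration without extrapolation needs at least $c\log N$ steps when $T\ge3$.

The supremum of $\gamma$ over the admissible bandwidths is $2/(q(T-1)+\max(4,q))$. For $q\le3$ it is attained at the *balanced* exponent $\eta=1/(4+q(T-1))$. In that case two steps suffice when $T=2$.

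The simulations in [12] use $T=10$. With $q=1$, a bounded number of steps then gives at best $N^{-2/13}$ in place of $N^{-2/5}$. At the balanced bandwidth, the constant in $k_*$ is $32/(65(1+2\alpha))$.

### 3.3. Comparison with arbitrary procedures

A procedure might try inputs outside $\mathcal A_k$, another transformation of the periods, or a better use of the stayers. To cover these possibilities, define an *exact step* with input $f\in L^2(D)$ to return all the regression functions
$$(x,z)\mapsto E[Y_{is}-X_{is}f(Z_{is})\mid X_{it}=x,Z_{it}=z],\qquad 1\le s,t\le T. \tag{3.1}$$
They determine the regression of any linear transformation of the residuals on the covariates of one period.

A *$(k,p)$-procedure* is given the complete records of the units in $S$ and the marginal law of each $(X_{it},Z_{it})$. In each of $k$ rounds it submits at most $p$ inputs for exact steps. Its inputs and its output $\widehat m$ may be any measurable functions of what it has seen and of an independent random seed. Let $R(k,p)$ be the infimum of the $r$ for which some such procedure satisfies
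$$\sup_{\mathcal P_\alpha}P(\|\widehat m-m\|>r)\le1/4 .$$

**Theorem 3.3.** *Let $k,p\ge1$ and $n=kp$.*

*(i) For every $\alpha\ge0$, $N\ge1$ and $0<h<1/8$,*
$$R(k,p)\ge\Big(\frac c{\log 2n}\Big)^k\min\big\{n^{-2/q},(n/N_h)^{1/2}\big\}\,n^{-ak}.$$

*(ii) Suppose that $\alpha>0$ or $p=1$, and that $h=N^{-\eta}$ with $0<\eta<1/(qT)$. For all large $N$, uniformly in $k$ and $p$,*
$$R(k,p)\le C^k\min\big\{n^{-2/q},(n/N_h)^{1/2}+h^2\big\}\,n^{-ak}.$$

Under the conditions of (ii), the two bounds agree up to a logarithmic factor per round whenever $h^2\le(n/N_h)^{1/2}$. This inequality holds for all $n$ at the balanced bandwidth, which gives the following.

**Corollary 3.2.** *Let $q\le3$, $T\ge3$ and $\eta=1/(4+q(T-1))$. The least $k$ with $R(k,1)\le N^{-\gamma_*}$ is $(1+o(1))k_*$. If $\alpha>0$ and $k$ is fixed, the least $p$ with $R(k,p)\le N^{-\gamma_*}$ is $N^{\pi_k+o(1)}$, where*
$$\pi_k=\min\Big\{\frac{\gamma_*}{ak+2/q},\ \frac{\gamma_*-\gamma}{ak-1/2}\Big\}.$$

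In this setting, the estimator (2.5), computed from the sample, uses to first order the same number of steps as the best sequential procedure with noise-free steps. A bounded number of rounds is possible only with polynomially many regressions in each round.

We do not claim that (i) is sharp when $h^2>(n/N_h)^{1/2}$, or when $\alpha=0$ and $p>1$. It is a statement about exact steps, while Theorem 3.2(ii) covers steps computed from the sample. Neither bound restricts estimators that use the joint records of the other units directly, such as a series estimator or a first-difference pilot.

## Appendix

We begin with two elementary facts. For $u_t=X_{it}f(Z_{it})$, Assumption 3.2 gives
$$E\Big[\frac1{T-1}\sum_t\ddot u_t^2\,\Big|\,Z_i\Big]\ge\frac1{LT}\sum_tf(Z_{it})^2. \tag{A.1}$$
The variable inside the expectation equals $T^{-1}\sum_tu_t^2-(T(T-1))^{-1}\sum_{s\ne t}u_su_t$. Hence $w-\mathcal C\succeq L^{-2}I$, and $I-\mathcal K$ has a uniformly bounded inverse.

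Next, let the weights $\chi_{it}$ depend only on the covariates and satisfy $\sum_t\chi_{it}=0$. By the Cauchy–Schwarz inequality, for every nonzero array $y$,
$$\operatorname{Var}\Big(\sum\chi_{it}Y_{it}\,\Big|\,\mathbb X,\mathbb Z\Big)=\sigma^2\sum\chi_{it}^2\ge\sigma^2\frac{(\sum\chi_{it}y_{it})^2}{\sum y_{it}^2}. \tag{A.2}$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathcal C$. Piecewise Taylor approximation of $\kappa$ in its first argument gives a kernel of rank at most $j$ with uniform error $Cj^{-\alpha/q}$. When $\alpha=0$ or $j$ is bounded, the zero kernel suffices. Therefore
$$\sum_ls_l^2\le C,\qquad\sum_{l>j}s_l^2\le Cj^{1-2a},\qquad s_j\le Cj^{-a}. \tag{A.3}$$
The last inequality follows from $js_{2j}^2\le\sum_{l>j}s_l^2$.

We also use two standard bounds for a $u\times v$ standard Gaussian matrix $G$ and a fixed matrix $A$; see [4] and [6, Section 10]. Each fails with probability at most $e^{-t^2/2}$:
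$$s_{\min}(G)\ge\sqrt u-\sqrt v-t\quad(u\ge v),\qquad\|AG\|\le\|A\|_{HS}+(\sqrt v+t)\|A\|. \tag{A.4}$$

**Lemma A.1.** *Let $h\to0$ and $Nh^{qT}/\log N\to\infty$. Put $S(z)=\{i:\max_t|Z_{it}-z|\le h\}$. There is an event, determined by the covariates and with probability tending to one uniformly over $\mathcal P_0$, on which the following hold.*

*(a) For all $z\in D$, $\widehat m_h(z)=\sum\omega_{it}(z)Y_{it}$, where $|\omega_{it}(z)|\le C(Nh^{qT})^{-1}1\{i\in S(z)\}$ and $\#S(z)\le CNh^{qT}$.*

*(b) We have $\widehat m_h-m=\beta+\xi$, where $\xi=\sum\omega_{it}v_{it}$, $\|\beta\|_\infty\le Ch^2\|m\|_{C^2}$ and $E[\|\xi\|^2\mid\mathbb X,\mathbb Z]\le C/(Nh^{qT})$.*

*(c) For every operator $\mathcal H$ determined by the covariates, $E[\|\mathcal H\xi\|^2\mid\mathbb X,\mathbb Z]\le C\|\mathcal H\|_{HS}^2/N_h$.*

**Proof.** By (A.1) and $K(0)>0$, we have $E\widehat\Sigma(z)\succeq cI$ throughout $D$. The contribution of one unit to $N\widehat\Sigma(z)$ has entries and variances bounded by $Ch^{-qT}$, and it is Lipschitz in $z$ with constant at most $N^C$. Bernstein's inequality on a grid of polynomial size gives, with probability tending to one,
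$$\sup_z\|\widehat\Sigma(z)-E\widehat\Sigma(z)\|\le C\{\log N/(Nh^{qT})\}^{1/2}. \tag{A.5}$$
The same inequality, applied to windows of twice the size, bounds $\#S(z)$. This proves (a).

The weights annihilate $\mu_i$ and reproduce affine coefficients, so Taylor's theorem and (a) give (b).

For $g\in L^2$, the set $\{z:i\in S(z)\}$ has volume at most $(2h)^q$. By the Cauchy–Schwarz inequality,
$$\sum_{it}\langle g,\omega_{it}\rangle^2\le\frac{Ch^q}{(Nh^{qT})^2}\int g(z)^2\,\#S(z)\,dz\le\frac{C\|g\|^2}{N_h}.$$
Apply this to the images of an orthonormal basis under $\mathcal H^*$ and sum. This proves (c). ∎

**Proof of Theorem 3.1.** The second step applies weights $\ell_{it}$ to (2.3), and $\sum\ell_{it}X_{it}=1$. By Assumption 3.2 and Chebyshev's inequality, its normalized Gram matrix is bounded below with probability tending to one. On that event,
$$|\ell_{it}|\le C(N\widetilde h^q)^{-1}1\{|Z_{it}-z|\le\widetilde h\}.$$

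Put $g=\max(h,\widetilde h)$ and $S'=\{i\in S:|Z_{i1}-z|\le2g\}$. We evaluate the linear statistic $\widetilde m(z)$ at the artificial responses $y_{it}=X_{it}1\{i\in S'\}$. The pilot computed from $y$ equals one within distance $g$ of $z$ and zero beyond distance $3g$. By Lemma A.1(a), it is bounded everywhere.

The terms $s=t$ in (2.3) therefore contribute exactly $1/T$. All other terms, including $\ddot y_{it}$, are bounded, and they vanish unless $|Z_{is}-z|\le4g$ for some $s\ne t$. Since the joint density is bounded, their weighted sum is $O_p(g^q)$. The statistic thus takes the value $1/T+o_p(1)$ at $y$.

Finally, $\sum y_{it}^2\le C\#S'\le CN_hg^q$ with probability tending to one. Now apply (A.2). ∎

**Proof of Theorem 3.2(i).** Write $r_N=N^{-\gamma_*}$ and $J=\dim V$. Then $J/N\asymp r_N^2$ and $\|f-\Pi f\|_\infty\le Cr_N\|f\|_{C^2}$. Define symmetric operators on $V$ by
$$\langle\widehat{\mathcal W}f,g\rangle=\frac1{NT}\sum_{it}X_{it}^2f(Z_{it})g(Z_{it}),$$
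$$\langle\widehat{\mathcal C}f,g\rangle=\frac1{NT(T-1)}\sum_i\sum_{s\ne t}X_{it}X_{is}f(Z_{is})g(Z_{it}).$$
Their means are $\Pi w\Pi$ and $\Pi\mathcal C\Pi$.

The matrix Bernstein inequality [16] states that an average of $N$ independent centered symmetric $J\times J$ matrices, with norms at most $b$ and second moments of norm at most $v$, has norm above $t$ with probability at most $2J\exp\{-Nt^2/(2v+2bt/3)\}$. Here $b,v\le CJ$, because $\|f\|_\infty^2\le CJ\|f\|^2$ on $V$ and the marginal densities are bounded. With probability tending to one, both operators are therefore within $\delta=Cr_N\sqrt{\log N}$ of their means. We work on this event.

The operator $\widehat{\mathcal K}=\widehat{\mathcal W}^{-1}\widehat{\mathcal C}$ is self-adjoint for $\langle\widehat{\mathcal W}\cdot,\cdot\rangle$, whose norm is uniformly equivalent to $\|\cdot\|$. Order its eigenvalues by decreasing modulus. Weyl's inequality and (A.1) give
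$$|\lambda_j|\le C(s_j+\delta),\qquad\lambda_j\le1-c. \tag{A.6}$$
The linear part of a step is $\widehat{\mathcal T}=(I+(T-1)\widehat{\mathcal K})/T$. Its spectrum lies in $[0,1)$, by (A.6) and because $\langle\widehat{\mathcal W}\widehat{\mathcal T}f,f\rangle=N^{-1}\sum_i(T^{-1}\sum_tX_{it}f(Z_{it}))^2$.

The normal equations show that the fixed point $\widehat m_\infty$ is the within least squares estimator on $V$. Its Gram operator is $\widehat{\mathcal W}-\widehat{\mathcal C}\succeq cI$. The usual projection bound gives
$$E[\|\widehat m_\infty-\Pi m\|^2\mid\mathbb X,\mathbb Z]\le C(\|m-\Pi m\|_\infty^2+J/N).$$
With $g_j=\widehat m_j-\widehat m_\infty$, we thus have
$$\|\widehat m_\infty-m\|=O_p(r_N),\qquad g_j=\widehat{\mathcal T}^jg_0. \tag{A.7}$$

The combinations in (2.5) are exactly the functions $\widehat m_\infty+P(\widehat{\mathcal K})g_0$ with $\deg P\le k-1$ and $P(1)=1$. The criterion is a constant multiple of $\|(I-\widehat{\mathcal K})P(\widehat{\mathcal K})g_0\|$. By (A.6), every such $P$ satisfies $\|\check m_k-\widehat m_\infty\|\le C\|P(\widehat{\mathcal K})g_0\|$.

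Put $j_0=k_0-1>q/4$ and choose
$$P(x)=x^{j_0}\prod_{j=1}^{k-k_0}\frac{x-\lambda_j}{1-\lambda_j}.$$
The product vanishes at the first $k-k_0$ eigenvalues. At any other eigenvalue, its $j$th factor has modulus at most $C|\lambda_j|\le Cj^{-a}$, since $\delta\le(\log N)^{-a}$ for large $N$. Hence
$$\|P(\widehat{\mathcal K})g_0\|\le(Ck^{-a})^k\|\widehat{\mathcal K}^{j_0}g_0\|.$$

By (A.3) and (A.6), $\|\widehat{\mathcal K}^{j_0}\|_{HS}^2\le C(1+J\delta^{2j_0})\le C$. Since $g_0=\Pi\xi+\Pi\beta+\Pi m-\widehat m_\infty$, Lemma A.1 gives
$$\|\widehat{\mathcal K}^{j_0}g_0\|=O_p(N_h^{-1/2}+h^2+r_N)=O_p(N^{-\gamma}).$$
Together with (A.7), this proves (i). ∎

**A family of designs.** Both remaining lower bounds use the following construction. Let $M$ be a power of $2^q$, and divide $[1/8,3/8]^q$ into $M$ congruent cubes. Let $\psi_1,\dots,\psi_M$ be $L^2$-normalized rescaled copies of a fixed smooth bump, one inside each cube. Let $\psi_1',\dots,\psi_M'$ be their translates to $[5/8,7/8]^q$. For an $M\times M$ matrix $B$, put
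$$\kappa_B(z,z')=\sum_{jl}B_{jl}\{\psi_j(z)\psi_l'(z')+\psi_j(z')\psi_l'(z)\}.$$
The supports are disjoint. For a small enough $c_0$, the condition
$$\max_{jl}|B_{jl}|\le c_0M^{-1-\alpha/q} \tag{A.8}$$
therefore makes both the supremum and the Hölder norm of $\kappa_B$ at most $T^{-2}$.

Take $Z_i$ uniform on $D^T$, Gaussian errors, $\mu_i=-T^{-1}\sum_tX_{it}m(Z_{it})$, and
$$P(X_i=x\mid Z_i)=2^{-T}\Big(1+\sum_{s<t}x_sx_t\kappa_B(Z_{is},Z_{it})\Big),\qquad x\in\{-1,1\}^T.$$
Then $w=1$, $\kappa=\kappa_B$ and $E[X_iX_i^\top\mid Z_i]\succeq I/2$. The model belongs to $\mathcal P_\alpha$ whenever $\|m\|_{C^2}\le L$.

In the coordinates $(\psi,\psi')$, the operator $\mathcal K$ sends $(u,u')$ to $(Bu',B^\top u)$, and it vanishes on the orthogonal complement. If $h<1/8$, a stayer cannot visit both groups of cubes. The covariates of the stayers then have the same law as when $B=0$.

**Proof of Theorem 3.2(ii).** Take the smallest admissible $M\ge k+1$. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm M^{-1/2}$, and set
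$$\rho=c_0M^{-a},\qquad B=\rho H\operatorname{diag}(1/M,2/M,\dots,1).$$
Condition (A.8) holds. For $l\le k+1$, let $\phi_l$ have coordinates $(He_l,e_l)/\sqrt2$. These are orthonormal eigenfunctions of $\mathcal T$, with eigenvalues
$$\theta_l=\frac1T+l\tau\in[1/T,1],\qquad\tau=\frac{(T-1)\rho}{TM}\ge ck^{-1-a}.$$
Moreover, $\|\phi_l\|_{C^3}\le CM^{1/2+3/q}$. Put $m=\varsigma\sum_{l\le k+1}\phi_l$ with $\varsigma=cM^{-3/2-3/q}$, so that $\|m\|_{C^3}\le1$. Note that $M\le C\log N$.

We first show that the pilot errs in every direction $\phi_l$. Given the covariates, $\zeta_l=\langle\phi_l,\widehat m_h-m\rangle$ is Gaussian.

To find its mean, note that the regressors of a stayer are independent signs. For large $N$ and $z\in[1/8,7/8]^q$, it follows that $E\widehat\Sigma(z)=(T-1)\operatorname{diag}(1,\nu I)$. The quadratic Taylor term of $m$ contributes $(T-1)\nu h^2\Delta m(z)/2$ to the mean of the first coordinate of the sum in (2.2). Applying the argument for (A.5) to this term as well, we obtain, uniformly in such $z$,
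$$\beta(z)=\tfrac12\nu h^2\Delta m(z)+O_p(h^2N^{-c}).$$
The bumps are disjoint translates, so $\langle\phi_l,\Delta m\rangle=-\varsigma\|\nabla\psi_1\|^2$. With probability tending to one, every $\zeta_l$ thus has conditional mean of modulus at least $cM^{-C}h^2$.

For the variance, use the artificial responses $y_{it}=X_{it}\phi_l(Z_{it})1\{i\in S\}$. Their pilot is $\phi_l+O(h^2\|\phi_l\|_{C^2})$, whose inner product with $\phi_l$ is at least $1/2$. Also $\sum y_{it}^2\le CM\#S\le CMN_h$ with probability tending to one. By (A.2), the conditional variance of $\zeta_l$ is at least $c/(MN_h)$.

A Gaussian variable $\zeta$ satisfies $P(|\zeta|\le t\max\{|E\zeta|,\operatorname{sd}\zeta\})\le Ct$ for $t\le1/2$, as follows by bounding its density on this interval. Take $t=c/(k+1)$ and use a union bound. With probability at least $0.9-o(1)$,
$$\min_l|\zeta_l|\ge cM^{-C}N^{-\gamma}\ge c^kN^{-\gamma}. \tag{A.9}$$

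Next we follow these errors through the steps. Since $w=1$, we have $\|\widehat{\mathcal T}-\Pi\mathcal T\Pi\|\le C\delta$ on $V$. By Lemma A.1(b) and (A.7), $\|g_j\|\le C\|g_0\|=O_p(N^{-c})$. Therefore
$$|\langle\phi_l,g_{j+1}\rangle-\theta_l\langle\phi_l,g_j\rangle|\le C(\delta+r_N\|\phi_l\|_{C^2})\|g_0\|,$$
and the sum of $k$ such bounds is $o_p(r_N)$. In addition,
$$\langle\phi_l,\widehat m_0-m\rangle-\zeta_l=\langle\Pi\phi_l-\phi_l,\widehat m_h-m\rangle+\langle\phi_l,\Pi m-m\rangle=O_p(r_N)$$
uniformly in $l$. Using (A.7), with probability at least $0.9-o(1)$,
$$\max_{j\le k,\ l\le k+1}|\langle\phi_l,\widehat m_j-m\rangle-\theta_l^j\zeta_l|\le Cr_N. \tag{A.10}$$
The bound for $\widehat m_k$ follows from (A.9), (A.10) and $\theta_l\ge1/T$.

Finally, let $f=\sum c_j\widehat m_j\in\mathcal A_k$. Put $P(x)=\sum c_jx^j$ and $\Lambda=\sum|c_j|\ge1$. Expand $P$ by Lagrange interpolation at the points $\theta_l$. The absolute values of the coefficients of each numerator sum to at most $2^k$, so
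$$\Lambda\le\sum_{l=1}^{k+1}\frac{2^k|P(\theta_l)|}{\tau^k(l-1)!(k+1-l)!}\le\frac{4^k}{\tau^kk!}\max_l|P(\theta_l)|.$$
Thus some $l$ has $|P(\theta_l)|\ge\Lambda(ck^{-a})^k$. For that $l$, (A.9) and (A.10) give
$$\|f-m\|\ge|\langle\phi_l,f-m\rangle|\ge\Lambda\{(ck^{-a})^kN^{-\gamma}-Cr_N\}.$$
If the expression in braces is positive, use $\Lambda\ge1$. Otherwise the claim is trivial. ∎

**Proof of Theorem 3.3(i).** Use the same family of designs, with $C_1n\le M\le2^qC_1n$ for a large constant $C_1$. Let $G$ be a GOE matrix of order $M$: it is symmetric, with independent centered Gaussian entries of variance one above the diagonal and two on it. For small constants $c_1,c_2$, set
$$\rho=\frac{c_1M^{-a}}{\sqrt{\log M}},\qquad B=\frac{\rho G}{\sqrt M},\qquad\epsilon=c_2\min\Big\{\frac{M^{-2/q}}{\sqrt{\log M}},\sqrt{\frac M{N_h}}\Big\}.$$
Draw $b\sim N(0,\epsilon^2I/M)$ independently of $G$, and put
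$$A=I-B,\qquad x=A^{-1}b,\qquad m=\sum_jx_j(\psi_j+\psi_j').$$

Let $\mathcal G$ be the event on which (A.8) holds, $\|B\|\le1/2$, $\|b\|\le2\epsilon$ and $\max_j|x_j|\le C\epsilon\sqrt{\log M/M}$. Given $B$ with $\|B\|\le1/2$, each $x_j$ is Gaussian with variance at most $4\epsilon^2/M$. Gaussian tail bounds therefore give $P(\mathcal G)\ge1/2$. On $\mathcal G$,
$$\|m\|_{C^2}\le CM^{1/2+2/q}\max_j|x_j|\le Cc_2,\qquad\|m\|^2\le32\epsilon^2,$$
so the model belongs to $\mathcal P_\alpha$.

In this model, for $s\ne t$,
$$E[X_{is}f(Z_{is})\mid X_{it},Z_{it}]=X_{it}\,\mathcal Kf(Z_{it}),$$
and for all $s$ and $t$,
$$E[Y_{is}\mid X_{it},Z_{it}]=(1\{s=t\}-T^{-1})X_{it}\,(I-\mathcal K)m(Z_{it}).$$
Since $(I-\mathcal K)m=\sum b_j(\psi_j+\psi_j')$, an exact step is determined by its input, by $b$, and by the products of $B$ with two known vectors.

*An auxiliary experiment.* Answer the steps by these formulas, but draw the stayers' records from the model $B=0$, $m=0$, independently of $(G,b)$. The formulas make sense outside $\mathcal G$ too, and we extend the procedure arbitrarily to such replies. Condition on the records and on the seed. The procedure is now deterministic, and its first inputs do not depend on $(G,b)$.

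By giving it additional products, we may assume that after round $j$ it knows $b$ and the restriction of $G$ to a space $\mathcal E_j$ of dimension $2pj$. These spaces are nested. Let $\widehat x=(\langle\widehat m,\psi_j\rangle)_j$, and extend $\mathcal E_k$ to a space $\mathcal E_{k+1}$ of dimension $2p(k+1)$ containing $\widehat x$. Each $\mathcal E_{j+1}$ is determined by the history after round $j$. Define
$$d_j=\operatorname{dist}(b,A\mathcal E_j).$$
Since $b$ is independent of $A\mathcal E_1$, we have $d_1\ge\epsilon/2$ except with probability $e^{-cM}$.

Given the history after round $j$, the compression of $G$ to $\mathcal E_j^\perp$ is again GOE. This follows by induction. The law is invariant under an orthogonal change of basis determined by the history. In a basis adapted to the next inputs, their products reveal only the corresponding rows and columns, and these are independent of the remaining block.

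For $1\le j\le k$, put
$$\mathcal U=\mathcal E_{j+1}\cap\mathcal E_j^\perp,\qquad\mathcal F=(\mathcal E_{j+1}+A\mathcal E_j+\mathbb Rb)^\perp.$$
These are mutually orthogonal subspaces of $\mathcal E_j^\perp$, both determined by the history, with $\dim\mathcal U=2p$ and $\dim\mathcal F\ge M/2$. The block $P_{\mathcal F}G|_{\mathcal U}$ is therefore conditionally a standard Gaussian matrix. By (A.4), except with probability $e^{-cM}$,
$$\|P_{\mathcal F}Bu\|\ge\rho\|u\|/4\qquad\text{for all }u\in\mathcal U.$$

Suppose that this holds and that $\mathcal G$ occurs. Take $y\in\mathcal E_j$ and $u\in\mathcal U$, and let $e=b-A(y+u)$. Then $P_{\mathcal F}e=P_{\mathcal F}Bu$, so $\|u\|\le4\|e\|/\rho$. Consequently,
$$d_j\le\|b-Ay\|\le\|e\|+2\|u\|\le9\|e\|/\rho .$$
Minimizing over $y$ and $u$ gives $d_{j+1}\ge\rho d_j/9$. If this holds for every $j\le k$ and $d_1\ge\epsilon/2$, then
$$\|\widehat m-m\|\ge\|\widehat x-x\|\ge\frac{d_{k+1}}2\ge\frac\epsilon4\Big(\frac\rho9\Big)^k. \tag{A.11}$$

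Let $P_0$ be the law of the auxiliary experiment conditioned on $\mathcal G$, and let $\mathcal B$ be the event that $\|\widehat m-m\|$ is smaller than the last expression. For large $C_1$,
$$P_0(\mathcal B)\le2(k+1)e^{-cM}\le e^{-c_3M},$$
where $c_3>0$ is an absolute constant.

*Return to the actual experiment.* Let $P_1$ be the joint law of the parameters, the seed and the actual records, with $(G,b)$ again conditioned on $\mathcal G$. The output is the same function of these variables under $P_0$ and $P_1$. Given the parameters, the two laws differ only by a Gaussian shift in the responses of the stayers. Hence
$$\operatorname{KL}(P_1\|P_0)\le\frac N{2\sigma^2}\sum_tE\big[m(Z_{it})^21\{i\in S\}\big]\le CN_h\epsilon^2\le Cc_2^2M.$$
The data processing inequality for the event $\mathcal B$ gives
$$P_1(\mathcal B)\le\frac{\operatorname{KL}(P_1\|P_0)+\log2}{\log(1/P_0(\mathcal B))}\le\frac{Cc_2^2M+\log2}{c_3M}\le\frac12,$$
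provided $c_2$ is small and $C_1$ is large. Some model in $\mathcal P_\alpha$ therefore has error at least $\epsilon(\rho/9)^k/4$ with probability at least $1/2$. Substituting $\epsilon$, $\rho$ and $M\asymp n$ proves (i). ∎

The upper bound with parallel steps uses the two-sided sketch of [17].

**Lemma A.2.** *Let $\alpha>0$ and let $r\ge1$ be an integer. There are at most $(q+7)r$ random functions, chosen without reference to the model, whose images under $\mathcal C$ determine an operator $\widetilde{\mathcal C}$ such that, with probability at least $1-Ce^{-cr}$,*
$$\|\widetilde{\mathcal C}-\mathcal C\|\le Cr^{-a},\qquad\|\widetilde{\mathcal C}-\mathcal C\|_{HS}\le Cr^{1/2-a},\qquad\|(\widetilde{\mathcal C}-\mathcal C)m\|\le Cr^{-a-2/q}.$$

**Proof.** Compress $\mathcal C$ to the piecewise constant functions on a grid with at least $4r$ cells. Since $\alpha>0$, the grid can be chosen so that the compression $A$ satisfies $\|A-\mathcal C\|_{HS}\le r^{-a}$ throughout $\mathcal P_\alpha$. Regard $A$ as a symmetric matrix. Its singular values satisfy (A.3).

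Let $\Omega$ be standard Gaussian with $2r$ columns. Let $Q$ be an orthonormal basis of the range of $A\Omega$, and put $F=(I-QQ^\top)A$. Theorem 9.1 of [6] states that, in both the operator and the Hilbert–Schmidt norm,
$$\|F\|^2\le\|\Gamma\|^2+\|\Gamma\Omega_2\Omega_1^\dagger\|^2 .$$
Here $\Gamma$ is the diagonal matrix of singular values of $A$ beyond the $r$th. The matrices $\Omega_1$ and $\Omega_2$ are the first $r$ and the remaining rows of $\Omega$ in the right singular basis, and $\Omega_1$ must have full row rank.

By (A.3) and (A.4), $\|\Omega_1^\dagger\|\le Cr^{-1/2}$ and $\|\Gamma\Omega_2\|\le Cr^{1/2-a}$, except with probability $Ce^{-cr}$. Their product has rank at most $r$. Thus $\|F\|\le Cr^{-a}$ and $\|F\|_{HS}\le Cr^{1/2-a}$.

Let $\Psi$ be an independent standard Gaussian matrix with $4r$ columns, and put $\widetilde A=Q(\Psi^\top Q)^\dagger(A\Psi)^\top$. Then
$$A-\widetilde A=F-Q(\Psi^\top Q)^\dagger\Psi^\top F.$$
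By (A.4), the last term has norm at most $Cr^{-a}$, except with probability $Ce^{-cr}$. Its rank is at most $2r$. So $\widetilde A$ satisfies the first two bounds of the lemma.

Finally, let $\Pi_r$ project on the piecewise affine functions on $\lfloor r^{1/q}\rfloor^q$ congruent cubes, and set $\widetilde{\mathcal C}=\mathcal C\Pi_r+\widetilde A(I-\Pi_r)$. This uses at most $(q+1)r$ further images. Since $\widetilde{\mathcal C}-\mathcal C=(\widetilde A-\mathcal C)(I-\Pi_r)$ and $\|(I-\Pi_r)m\|\le Cr^{-2/q}$, all three bounds follow. ∎

**Proof of Theorem 3.3(ii).** The reply (3.1) and the marginal laws determine (2.4), and hence $(I-\mathcal K)(m-f)$. Together with the reply to the input zero, they also determine $\mathcal Cf$. We start from $f_0=0$ or $f_0=\widehat m_h$, whichever gives the smaller of the bounds below. Let $p_0$ be a large constant.

Suppose first that $p<p_0$. Use one input per round and set $f_j=f_{j-1}+(I-\mathcal K)(m-f_{j-1})$, so that $f_j-m=\mathcal K^j(f_0-m)$. By (A.3) and Lemma A.1,
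$$\|\mathcal K(f_0-m)\|=O_p(\min\{1,N_h^{-1/2}+h^2\}).$$
Return $f_1$ if $k=1$, and otherwise extrapolate as in (2.5). The polynomial in the proof of Theorem 3.2(i), with $\mathcal K$ in place of $\widehat{\mathcal K}$ and with $k_0=2$, multiplies the last bound by $(Ck^{-a})^k$. Since $k\le n\le p_0k$, this gives the claim after enlarging $C$.

Now let $p\ge p_0$, so that $\alpha>0$. In each round, submit zero and the current iterate. Use the other $p-2$ inputs to construct, one after another, the operators of Lemma A.2 with
$$r=2^l\lfloor(p-2)/(q+7)\rfloor,\qquad l=0,1,\dots$$
The $l$th construction is allotted $2^l$ rounds. After round $j$, the latest completed one thus has $r\asymp jp$. Denote it by $\widetilde{\mathcal C}_j$, and put $\widetilde{\mathcal K}_j=w^{-1}\widetilde{\mathcal C}_j$.

For large $p_0$, the bounds of Lemma A.2 hold for all these operators with probability at least $7/8$. On that event, the inverses $(I-\widetilde{\mathcal K}_j)^{-1}$ are uniformly bounded. Set
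$$f_j=f_{j-1}+(I-\widetilde{\mathcal K}_j)^{-1}(I-\mathcal K)(m-f_{j-1}).$$
Then
$$f_j-m=(I-\widetilde{\mathcal K}_j)^{-1}(\mathcal K-\widetilde{\mathcal K}_j)(f_{j-1}-m).$$

The sketches are independent of the sample. Lemmas A.1 and A.2 and Markov's inequality therefore show that, outside a further event of probability at most $1/8$,
$$\|f_1-m\|\le Cp^{-a}\min\{p^{-2/q},(p/N_h)^{1/2}+h^2\}.$$
Each round $j\ge2$ multiplies the error by at most $C(jp)^{-a}$. The claim follows from $(k!)^{-a}\le C^kk^{-ak}$ and $p^{-2/q}\le C^kn^{-2/q}$. ∎
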